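\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\sat}{\mathrm{sat}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Robust stabilization of polytopic systems with a given margin\\
via a number of neurons independent of the state dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rectified linear units (ReLUs) are needed to stabilize a discrete-time linear system with polytopic uncertainty. Suppose that the system has $m$ inputs, $M$ generators, $r$ symmetric linear constraints and a symmetric $\lambda$-contractive set $\mc S$. Fix $\rho\in(\lambda,1)$ and let $\delta=1-\lambda/\rho$. First, we construct a ReLU controller that gives robust exponential convergence with rate $\rho$, meets the constraints from every initial state in $(1-\delta/8)\mc S$, and has at most $r^3\,(M(2/\delta)^m)^{O(\delta^{-1}\log(2/\delta))}$ neurons. This bound involves neither the state dimension nor the complexity of $\mc S$. Then, for $M\ge2$ and $\lambda$ close to one, we show that some single-input systems of large dimension require $M^{\Omega(1/(1-\lambda))}$ neurons in every stabilizing ReLU network, whatever its depth and weights. For unconstrained systems with a fixed number of inputs, the two exponents agree up to a factor $O(\log^2\frac1{1-\lambda})$.
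\end{abstract}

\section{Introduction}\label{sec:intro}
A stabilizable linear system can be stabilized by a linear gain, however many states it has. Under time-varying polytopic uncertainty, nonlinear feedback can be strictly more powerful than linear feedback \cite{BM99,BM15}. It is then natural to ask how much nonlinearity is needed, and how this amount grows with the plant. The number of neurons in a network of rectified linear units (ReLUs) is a convenient measure, since it counts the nonlinear operations performed at each sampling instant.

\subsection{Traditional controllers and their neural surrogates: the role of the dimension}
Set-theoretic design starts from a contractive set and derives from it either a vertex-based or a selection-based controller \cite{GC86,B94,BM15}. Both inherit the complexity of the set, which tends to grow quickly with the state dimension $n$.

Fabiani and Goulart \cite{FG22}, building on \cite{FG23}, replace these controllers by trained ReLU networks. They certify ultimate boundedness through a mixed-integer program that computes the largest approximation error on the contractive set, and they leave exponential stabilization for future work. The cost of their certificate grows with the number of facets of the set. Their estimate of the network size calls for a width of at least $n$ and depends on the number of regions of the traditional controller.

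The general size estimates that we know for other neural controllers also grow with the plant. Exact representations of predictive control laws are sized in terms of their regions \cite{KL20}. Estimates based on uniform approximation are exponential in $n$. These include \cite{FS21} for Lipschitz plants and the recent bounds with closed-loop guarantees of Li and You \cite{LY26} for linear predictive control. For switched systems, piecewise linear feedback is known to suffice for stabilization \cite{ADG25}, while the complexity of Lyapunov functions in the standard classes is unbounded even in fixed dimension if no margin is prescribed \cite{AJ15}.

\subsection{Proposed approach and related work}
We show that the growth with $n$ is not needed for stabilization. The starting point is the following observation. Suppose that a system with $m$ inputs can be contracted at rate $\lambda$, and follow any sequence of $T$ generators from a state of unit size. Then, \emph{whatever inputs are applied}, the state ends within distance $\lambda^T$ of a subspace of dimension at most $mT$. A few facets of the contractive set describe it accurately on all these subspaces. We keep only those facets, use them in a min-max predictive controller, and implement that controller by a network whose size depends only on the number of rows in its cost and on the accuracy.

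Several ingredients are classical. Prediction on a tree of uncertainty realizations is due to Scokaert and Mayne \cite{SM98}. Stability of predictive control without a terminal Lyapunov function is studied, for example, in \cite{GMTT05}. We unroll an iteration into a network, as in \cite{GL10}, and the iteration is the method of alternating projections \cite{BB96}. Our starting observation is akin to two facts about infinite-dimensional systems. Compact invariant sets of maps that contract up to a compact perturbation have finite dimension \cite{M81}, and a linear time-invariant system stabilized by finitely many inputs has a finite-dimensional unstable part \cite{JN88}. Here we assume no bound on the number of unstable modes, and we obtain an estimate that holds uniformly over all plants with a given margin.

\subsection{Summary of contributions}
Let $M$ be the number of generators, $r$ the number of symmetric state and input constraints, and $\mc S$ a symmetric $\lambda$-contractive set. Let $\rho\in(\lambda,1)$ be the desired rate and $\delta=1-\lambda/\rho$ the margin.
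\begin{enumerate}
\item We reduce robust exponential stabilization with rate $\rho$ to the approximate solution of a linear program whose size is bounded in terms of $m$, $M$, $r$ and $\delta$ alone (Theorem~\ref{th:reduced}).
\item We construct a ReLU controller with rate $\rho$ whose number of neurons is bounded in terms of the same four quantities (Theorem~\ref{th:main}). It meets the constraints from all initial states in $(1-\delta/8)\mc S$. Given $\mc S$, it needs no training and no mixed-integer verification.
\item We prove that, in the worst case over all dimensions, a number of neurons exponential in $(\log M)/(1-\lambda)$ is necessary, for arbitrary depth and real weights (Theorem~\ref{th:lower}). For unconstrained systems with fixed $m$ and $M\ge2$, this matches the upper bound up to logarithmic factors in the exponent (Corollary~\ref{cor:tight}).
\item We show that some growth with $r$ is necessary if the constraints must hold from almost all of $\mc S$ (Proposition~\ref{prop:r}). When every state coordinate is constrained we have $r\ge n$, and our bound is cubic in $r$. The state constraints can be left out of the count if the initial state lies in $(\delta/9)\mc S$.
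\end{enumerate}

\subsection*{Notation}
A C-set is a compact convex set with the origin in its interior, and it is symmetric if $\mc S=-\mc S$. The vector $\bsone$ has all entries equal to one, and $e_i$ is a canonical basis vector. For $t\ge0$, $\sat_t$ clips every coordinate to $[-t,t]$. Given $\mc M\defeq\{1,\dots,M\}$, $\mc M^j$ is the set of words of length $j$ over $\mc M$. The length of a word $\sigma$ is $|\sigma|$, the empty word is $\emptyset$, and juxtaposition denotes concatenation. Logarithms are natural. The constants $c_0,c_1,\dots$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are positive and absolute.

\section{On the size of stabilizing controllers for polytopic systems}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x^+=\sum_{i\in\mc M}w_i\,(A_ix+B_iu),\qquad w\in\mc W\defeq\{w\in\R^M\mid w\ge0,\ \bsone^\top w=1\},
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $m\ge1$, and arbitrary real generators $(A_i,B_i)$. The signal $w$ may change at every step and is not measured. The constraint sets are
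\[
\mc X\defeq\{x\mid\|Cx\|_\infty\le1\},\qquad \mc U\defeq\{u\mid\|Du\|_\infty\le1\},
\]
where $D$ has full column rank. The set $\mc X$ may be unbounded, and $C$ may have no rows. We write $r$ for the total number of rows of $C$ and $D$.

\begin{standing}\label{sa:S}
There are $\lambda\in(0,1)$ and a symmetric C-set $\mc S\subseteq\mc X$ that is $\lambda$-contractive: for each $x\in\mc S$ there is $u\in\mc U$ with $A_ix+B_iu\in\lambda\mc S$ for all $i\in\mc M$.\hfill$\square$
\end{standing}

The gauge function $\Psi$ of $\mc S$ is a norm. By choosing an input at each boundary point of $\mc S$ and scaling, we obtain a controller $\Phi$ such that
\begin{equation}\label{eq:clf}
\|Cx\|_\infty\le\Psi(x),\qquad \|D\Phi(x)\|_\infty\le\Psi(x),\qquad \Psi(A_ix+B_i\Phi(x))\le\lambda\Psi(x)
\end{equation}
for all $x\in\R^n$ and $i\in\mc M$. This traditional controller appears only in the proofs, and it need not be continuous.

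A ReLU controller with $L\ge1$ hidden layers is a mapping
\begin{equation}\label{eq:nn}
z^0=x,\qquad z^{j+1}=\max(W^jz^j+b^j,0)\quad(0\le j<L),\qquad \Phi_{\rm NN}(x)=W^Lz^L+b^L .
\end{equation}
As in \cite{FG22}, its number of neurons is $N\defeq m+\sum_{j=1}^L\dim z^j$. We call it \emph{stabilizing} if, for every sequence of values of $w$, the origin is a locally asymptotically stable equilibrium of \eqref{eq:sys} with $u=\Phi_{\rm NN}(x)$.

For the upper bound we fix a rate $\rho\in(\lambda,1)$ and set
\begin{equation}\label{eq:par}
\delta\defeq1-\frac\lambda\rho,\qquad \varepsilon\defeq\frac\delta8,\qquad \mu\defeq\frac{\lambda+\rho}2,\qquad T\defeq\Big\lceil\frac4\delta\log\frac{11}\delta\Big\rceil,\qquad \eta\defeq\Big(\frac\lambda\mu\Big)^T .
\end{equation}
Then $T\ge2$ and $\mu/\rho=1-\delta/2$. Moreover, $\lambda/\mu=(1-\delta)/(1-\delta/2)\le1-\delta/2$, so that
\begin{equation}\label{eq:eta}
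\eta\le e^{-\delta T/2}\le\delta^2/121 .
\end{equation}

\section{Technical preliminaries}\label{sec:prelim}
\subsection{Few facets describe a norm on a subspace}
We recall a standard covering argument.

\begin{lemma}\label{lem:net}
Let $\mc R\subseteq\R^n$ be a subspace of dimension at most $d$. There is a nonempty set $\mc F$ of at most $(3+2/\varepsilon)^d$ row vectors such that $|fx|\le\Psi(x)$ for all $f\in\mc F$ and $x\in\R^n$, and
\[
\Psi(x)\le(1+\varepsilon)\max_{f\in\mc F}|fx|\quad\text{for all }x\in\mc R .
\]
If $\mc S$ is polyhedral, these rows can be chosen among those defining its facets.\hfill$\square$
\end{lemma}
\begin{proof}
We may assume $\mc R\neq\{0\}$. Let $\gamma=\varepsilon/(1+\varepsilon)$, and take a maximal $\gamma$-separated subset of the unit sphere of $(\mc R,\Psi)$. Comparing volumes shows that it has at most $(1+2/\gamma)^d=(3+2/\varepsilon)^d$ points. For each of its points $v$, choose a supporting functional $f_v$ of $\mc S$ at $v$, so that $f_vv=1$ and $|f_vx|\le\Psi(x)$ for all $x$. Every unit vector $x\in\mc R$ is within distance $\gamma$ of some $v$, and then $f_vx\ge1-\gamma=1/(1+\varepsilon)$.
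\end{proof}

\subsection{ReLU networks solve Chebyshev problems regardless of conditioning}
We need a solver whose size is independent of the numerical values of the data, since any condition number could bring back a dependence on $n$.

\begin{lemma}\label{lem:cheb}
Let $E$ and $G$ be real matrices with $q$ rows, and let $V(x)\defeq\min_z\|Ex+Gz\|_\infty$. There is a ReLU network without biases, with $O(\varepsilon^{-3}q\log 2q)$ hidden layers of width at most $4q$, whose output satisfies
\[
y(x)\in Ex+\mathrm{range}(G),\qquad \|y(x)\|_\infty\le(1+\varepsilon)V(x)
\]
for every $x$.\hfill$\square$
\end{lemma}
\begin{proof}
Fix $x$. Write $V=V(x)$ and $\mc A=Ex+\mathrm{range}(G)$, and let $y^\star\in\mc A$ satisfy $\|y^\star\|_\infty=V$. Let $P$ be the orthogonal projector onto $\mathrm{range}(G)$, and put $y^\circ=(I-P)Ex$. The Euclidean projection onto $\mc A$ is then $v\mapsto y^\circ+Pv$. With $s=\|y^\circ\|_1$ we have
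\[
V\le s\le\sqrt q\,\|y^\circ\|_2\le\sqrt q\,\|y^\star\|_2\le qV .
\]
Let $\gamma=\varepsilon/3$ and $H=\lceil4q/\gamma^2\rceil$. Define the radii $t_j=(1+\gamma)^js/q$ for $0\le j\le\lceil\log q/\log(1+\gamma)\rceil$. Start from $y=y^\circ$ and, for each $j$ in increasing order, perform $H$ iterations of
\begin{equation}\label{eq:iter}
y\leftarrow y^\circ+P\,\sat_{t_j}(y).
\end{equation}
All iterates lie in $\mc A$. The first radius is at most $V$ and the last is at least $V$. Let $t$ be the first radius with $t\ge V$, so that $t\le(1+\gamma)V$.

Let $y_0,\dots,y_H$ be the iterates of the phase with radius $t$. We have $y_0=y^\circ+Pv$, where $v$ is zero or has been clipped to a radius smaller than $V$. Hence $\|y_0-y^\star\|_2\le\|v-y^\star\|_2\le2\sqrt q\,V$. Put $d_i=\|y_i-\sat_t(y_i)\|_2$. Both steps of \eqref{eq:iter} are Euclidean projections onto convex sets that contain $y^\star$. Therefore
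\[
\|y_{i+1}-y^\star\|_2^2\le\|y_i-y^\star\|_2^2-d_i^2,\qquad d_{i+1}\le\|y_{i+1}-\sat_t(y_i)\|_2\le d_i .
\]
It follows that $d_H^2\le4qV^2/H\le\gamma^2V^2$, and so
\[
\|y_H\|_\infty\le(1+\gamma)t\le(1+\gamma)^2V\le(1+\varepsilon)V .
\]
Every later radius is at least $(1+\gamma)t$, so the remaining iterations leave $y_H$ unchanged.

It remains to write this procedure as a network. The first hidden layer holds the positive and negative parts of $y^\circ$, and every later layer copies them. Both $y^\circ$ and all the radii are linear in these $2q$ values. Since
\[
\sat_t(y)=\max(y+t\bsone,0)-\max(y-t\bsone,0)-t\bsone,
\]
each iteration takes one layer with $2q$ further neurons.
\end{proof}

\subsection{On the number of labels a ReLU network can store}
For the lower bound we use the following estimate of the Vapnik--Chervonenkis dimension.

\begin{lemma}\textup{(\cite{BHLM19})}\label{lem:vc}
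Consider a fixed acyclic architecture with $W$ real parameters and $N$ units, all ReLUs except for a linear output unit. Suppose that, by varying the parameters, the sign of the output can be prescribed arbitrarily on some set of $R$ points. Then $R\le c_0WN$.\hfill$\square$
\end{lemma}

\section{Geometric reduction of the stabilization problem}\label{sec:reduction}
We first describe the predictions on which the controller is based.

\begin{definition}\textup{(Plan)}
A \emph{plan} is a family of inputs $\bu=(u_\sigma)_{|\sigma|<T}$ indexed by words over $\mc M$. Started at $x$, it generates the states $x_\emptyset=x$ and $x_{\sigma i}=A_ix_\sigma+B_iu_\sigma$.\hfill$\square$
\end{definition}

Let $\mc R_\sigma$ be the set of values of $x_\sigma$ over all plans started at the origin. Only $|\sigma|$ inputs affect $x_\sigma$, so $\mc R_\sigma$ is a subspace of dimension at most $m|\sigma|$. If $\sigma$ is a suffix of $\sigma'$, then $\mc R_\sigma\subseteq\mc R_{\sigma'}$, because the first inputs may be zero. By linearity, \emph{the states $x_\sigma$ generated by two plans from the same point differ by an element of $\mc R_\sigma$}.

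Apply Lemma~\ref{lem:net} to each of the $M^T$ subspaces $\mc R_\sigma$ with $|\sigma|=T$. Since $3+2/\varepsilon\le19/\delta$, this gives at most $M^T(19/\delta)^{mT}$ rows. Stack them, together with the rows of $C$, into a matrix $\hat F$, and define the seminorm $\hat\Psi(x)\defeq\|\hat Fx\|_\infty$. Then
\begin{equation}\label{eq:hat}
\|Cx\|_\infty\le\hat\Psi(x)\le\Psi(x)\ \text{ on }\R^n,\qquad \Psi(x)\le(1+\varepsilon)\hat\Psi(x)\ \text{ on each }\mc R_\sigma,\ |\sigma|\le T .
\end{equation}
For large $n$, the seminorm $\hat\Psi$ vanishes on a subspace of nearly full dimension. Nevertheless, we use it as the only state cost, and define
\begin{equation}\label{eq:cost}
J(x,\bu)\defeq\max\Big\{\max_{|\sigma|\le T}\mu^{-|\sigma|}\hat\Psi(x_\sigma),\ \max_{|\sigma|<T}\mu^{-|\sigma|}\|Du_\sigma\|_\infty\Big\},\qquad V(x)\defeq\min_{\bu}J(x,\bu).
\end{equation}
The states are linear in $(x,\bu)$. Hence $J(x,\bu)=\|Ex+G\bu\|_\infty$ for matrices $E$ and $G$ with
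\begin{equation}\label{eq:q}
q\le(T+1)M^T\big(r+M^T(19/\delta)^{mT}\big)
\end{equation}
rows. The next result shows that every approximate solution of this problem is stabilizing.

\begin{theorem}\label{th:reduced}
Suppose that, at each time $k$, the input $u(k)$ applied to \eqref{eq:sys} is the entry $u_\emptyset$ of a plan $\bu(k)$ with
\begin{equation}\label{eq:subopt}
J(x(k),\bu(k))\le(1+\varepsilon)V(x(k)).
\end{equation}
Then, for every $x(0)\in\R^n$, every sequence $w(k)\in\mc W$ and every $k\ge0$,
\begin{align}
\Psi(x(k))&\le(9/\delta)\,\rho^k\,\Psi(x(0)),\label{eq:decay}\\
\max\{\|Cx(k)\|_\infty,\|Du(k)\|_\infty\}&\le(1+\delta/8)\,\rho^k\,\Psi(x(0)).\label{eq:cons}
\end{align}
\hfill$\square$
\end{theorem}

Before the proof, we show that $\hat\Psi$ measures the late states of any plan almost as well as $\Psi$ does.

\begin{lemma}\label{lem:visible}
For all $x$ we have $V(x)\le\Psi(x)$. Moreover, for every plan $\bu$ started at $x$ and every word $\sigma$ of length $j\le T$,
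\begin{equation}\label{eq:visible}
\Psi(x_\sigma)\le(1+\varepsilon)\mu^jJ(x,\bu)+3\lambda^j\Psi(x).
\end{equation}
\hfill$\square$
\end{lemma}
\begin{proof}
Consider the plan that starts at $x$ and applies $\Phi$ at every node, and let $\tilde x_\sigma$ be its states. By \eqref{eq:clf}, both $\Psi(\tilde x_\sigma)$ and $\|D\Phi(\tilde x_\sigma)\|_\infty$ are at most $\lambda^{|\sigma|}\Psi(x)$. As $\lambda\le\mu$, this plan has cost at most $\Psi(x)$.

For the given plan, $x_\sigma-\tilde x_\sigma\in\mc R_\sigma$. By \eqref{eq:hat},
\[
\Psi(x_\sigma)\le(1+\varepsilon)\hat\Psi(x_\sigma-\tilde x_\sigma)+\Psi(\tilde x_\sigma)\le(1+\varepsilon)\hat\Psi(x_\sigma)+(2+\varepsilon)\Psi(\tilde x_\sigma),
\]
which gives \eqref{eq:visible}.
\end{proof}

The proof of Theorem~\ref{th:reduced} has three steps:
\begin{enumerate}
\item[(i)] The cost contracts, up to an error that is a very small multiple of $\Psi(x(k))$.
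\item[(ii)] In turn, $\Psi(x(k))$ is controlled by the recent costs, because each revision of the plan moves the predicted states only within the subspaces $\mc R_\sigma$.
\item[(iii)] A small-gain induction combines the two estimates.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:reduced}]
Write $J_k=J(x(k),\bu(k))$ and $\Psi_k=\Psi(x(k))$. Let $x_\sigma(k)$ be the states of the plan at time $k$, and set
\[
a_j(k)\defeq\max_{|\sigma|=j}\Psi(x_\sigma(k)),\qquad 0\le j\le T .
\]
In particular, $a_0(k)=\Psi_k$.

(i) We construct a plan $\bar\bu$ started at $x(k+1)$, which equals $\sum_iw_i(k)x_i(k)$ with $i$ ranging over the words of length one. For $|\sigma|\le T-2$, let $\bar u_\sigma=\sum_iw_i(k)u_{i\sigma}(k)$. By linearity, the resulting states are $\bar x_\sigma=\sum_iw_i(k)x_{i\sigma}(k)$ for $|\sigma|\le T-1$. Convexity gives
\begin{equation}\label{eq:shift}
\hat\Psi(\bar x_\sigma)\le\mu^{j+1}J_k,\qquad \Psi(\bar x_\sigma)\le a_{j+1}(k)\qquad\text{for }j=|\sigma|\le T-1,
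\end{equation}
and likewise $\|D\bar u_\sigma\|_\infty\le\mu^{j+1}J_k$ for $j\le T-2$. These terms contribute at most $\mu J_k$ to the cost of $\bar\bu$.

Complete the plan by $\bar u_\sigma=\Phi(\bar x_\sigma)$ for $|\sigma|=T-1$. By \eqref{eq:clf} and $\lambda\le\mu$, the last inputs and the last states contribute at most $\mu^{1-T}a_T(k)$. We bound $a_T(k)$ by \eqref{eq:visible} and apply \eqref{eq:subopt} at time $k+1$, obtaining
\begin{equation}\label{eq:Jrec}
J_{k+1}\le(1+\varepsilon)\,\mu\,\big((1+\varepsilon)J_k+3\eta\Psi_k\big).
\end{equation}

(ii) The plans $\bu(k+1)$ and $\bar\bu$ start at the same point, so $x_\sigma(k+1)-\bar x_\sigma\in\mc R_\sigma$. From \eqref{eq:hat} and \eqref{eq:shift} we get
\[
a_j(k+1)\le a_{j+1}(k)+(1+\varepsilon)\big(\mu^jJ_{k+1}+\mu^{j+1}J_k\big),\qquad 0\le j\le T-1 .
\]
Let $h=\min\{k,T\}$. Applying this inequality $h$ times yields
\[
a_0(k)\le a_h(k-h)+(1+\varepsilon)\sum_{j=0}^{h-1}\big(\mu^jJ_{k-j}+\mu^{j+1}J_{k-j-1}\big).
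\]
Bounding $a_h(k-h)$ by \eqref{eq:visible}, we arrive at
\begin{equation}\label{eq:Prec}
\Psi_k\le2(1+\varepsilon)\sum_{j=0}^h\mu^jJ_{k-j}+3\lambda^h\Psi_{k-h}.
\end{equation}

(iii) Let $\Gamma=9/\delta$. By \eqref{eq:eta}, $3\eta\Gamma\le\delta/4$. We prove by induction that
\begin{equation}\label{eq:ind}
J_k\le(1+\varepsilon)\rho^k\Psi_0,\qquad \Psi_k\le\Gamma\rho^k\Psi_0 .
\end{equation}
For $k=0$ this follows from \eqref{eq:subopt} and Lemma~\ref{lem:visible}. Let $k\ge1$, and assume \eqref{eq:ind} at all earlier times. We have
\[
(1+\varepsilon)^2+3\eta\Gamma\le1+\frac\delta2+\frac{\delta^2}{64}\le\frac1{1-\delta/2}=\frac\rho\mu,
\]
so \eqref{eq:Jrec} gives the bound on $J_k$. Since $\sum_{j\ge0}(\mu/\rho)^j=2/\delta$, the first term on the right of \eqref{eq:Prec} is at most
\[
\frac{4(1+\varepsilon)^2}{\delta}\,\rho^k\Psi_0\le\frac6\delta\,\rho^k\Psi_0 .
\]
The second term is at most $3\rho^k\Psi_0$ if $k\le T$. If $k>T$, it is at most $3(\lambda/\rho)^T\Gamma\rho^k\Psi_0\le3\eta\Gamma\rho^k\Psi_0\le\rho^k\Psi_0$. As $6/\delta+3\le\Gamma$, the induction is complete.

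The second bound in \eqref{eq:ind} is \eqref{eq:decay}. The first implies \eqref{eq:cons}, because $\|Cx(k)\|_\infty\le\hat\Psi(x(k))\le J_k$ and $\|Du(k)\|_\infty\le J_k$.
\end{proof}

\section{ReLU-based controllers of dimension-free size}\label{sec:main}
We can now state the main result.

\begin{theorem}\label{th:main}
Under Standing Assumption~\ref{sa:S}, let $\rho\in(\lambda,1)$ and $\delta=1-\lambda/\rho$. There is a ReLU controller without biases, with
\begin{equation}\label{eq:N}
N\le r^3\,\big(M\,(2/\delta)^m\big)^{c_1\delta^{-1}\log(2/\delta)}
\end{equation}
neurons, such that the closed-loop system has the following properties for every sequence $w(k)\in\mc W$:
\begin{itemize}
\item[(i)] The origin is globally exponentially stable with rate $\rho$, and \eqref{eq:decay} and \eqref{eq:cons} hold.
\item[(ii)] If $x(0)\in(1-\delta/8)\mc S$, then $x(k)\in\mc X$ and $u(k)\in\mc U$ for all $k\ge0$.\hfill$\square$
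\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cheb} to the matrices $E$ and $G$ that represent \eqref{eq:cost}. For each $x$, the output of the network is $y(x)=Ex+G\bu$ for some plan with $J(x,\bu)\le(1+\varepsilon)V(x)$. One block of $y(x)$ equals $Du_\emptyset$. Multiplying this block by a left inverse of $D$ recovers $u_\emptyset$, and we absorb the multiplication into the output layer. The resulting controller satisfies the hypothesis of Theorem~\ref{th:reduced}, which proves (i). Statement (ii) follows from \eqref{eq:cons}, since $(1+\delta/8)(1-\delta/8)\le1$.

As $m\le r\le q$, the network has $O(\delta^{-3}q^2\log2q)=O(\delta^{-3}q^3)$ neurons. By \eqref{eq:q}, $q\le r\,(M(2/\delta)^m)^{O(T)}$. Since $T=O(\delta^{-1}\log(2/\delta))$, this gives \eqref{eq:N}.
\end{proof}

The state dimension enters the architecture only through the number of columns of $W^0$. For fixed $m$, $M$, $r$ and $\delta$, the controller is therefore stored and evaluated at cost $O(n)$, as a linear gain is. It also has at most $2^N$ distinct linear gains, one for each activation pattern, so their number is bounded independently of $n$ as well.

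Theorem~\ref{th:reduced} also applies to trained networks. Any feedback whose value at $x$ is the first input of a plan with cost at most $(1+\varepsilon)V(x)$ is exponentially stabilizing. For a network that reads the state only through $Ex$, this condition has to be checked on a subspace of $\R^q$, however large $n$ and the number of facets of $\mc S$ may be.

\section{Necessary network complexity, state constraints and discussion}\label{sec:lower}
We now examine which of the quantities left in \eqref{eq:N} must be there.

\subsection{A lower bound for networks of arbitrary depth}
In the plants constructed next, the uncertainty writes a codeword into the state and the controller has to answer with a label attached to it. The plant checks the answer against a table stored in its generators. A stabilizing network must then store the table too.

\begin{theorem}\label{th:lower}
Let $M\ge2$ and $\tau\ge1$ be integers, and let $\lambda=(3/4)^{1/(4\tau+4)}$. There is a single-input system \eqref{eq:sys} with $M$ generators, $\mc X=\R^n$ and $\mc U=[-2,2]$, such that:
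\begin{itemize}
\item[(i)] It has a symmetric $\lambda$-contractive polytope.
\item[(ii)] Every stabilizing ReLU controller has at least $c_2M^{\tau/3}$ neurons.\hfill$\square$
\end{itemize}
\end{theorem}
\begin{proof}
Let $h=2\tau+1$, and let $\mc J\subset\mc M^h$ consist of the $R=M^\tau$ words of the form $(2,i_1,2,i_2,\dots,2,i_\tau,2)$. Put $d=\lceil16\log R\rceil$. There are vectors $v_\sigma\in\{-1,1\}^d$, $\sigma\in\mc J$, with
\begin{equation}\label{eq:code}
|v_\sigma^\top v_{\sigma'}|\le d/2\quad\text{for }\sigma\ne\sigma' .
\end{equation}
Indeed, by Hoeffding's inequality, independent uniform choices fail with probability at most $R(R-1)e^{-d/8}<1$. We fix such vectors and define one system for each choice of labels $\ell\in\{-1,1\}^{\mc J}$. For $\sigma\in\mc M^h\setminus\mc J$, set $v_\sigma=0$ and $\ell_\sigma=0$.

The state consists of the $2h+2$ blocks
\[
\xi^j\in\R^{\mc M^j}\ \ (0\le j<h),\qquad \xi^h\in\R^d,\qquad \xi^{h+1}\in\R^d\times\R,\qquad \xi^{h+2+j}\in\R^{\mc M^{h-j}}\ \ (0\le j<h).
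\]
Note that $\xi^0$ is a scalar. At each step, every block is overwritten by the image of the preceding one, with $\xi^{2h+1}$ preceding $\xi^0$. For generator $i$, the linear maps are as follows:
\begin{itemize}
\item For $j<h-1$, the basis vector $e_\sigma$ of block $j$ is sent to $e_{\sigma i}$. The basis vector $e_\sigma$ of block $h-1$ is sent to $v_{\sigma i}$.
\item Block $h+1$ becomes $(\xi^h,u)$ if $i=1$, and zero otherwise.
\item If $\xi^{h+1}=(y,a)$, block $h+2$ becomes $\big(v_\sigma^\top y/d-\ell_\sigma a/4\big)_{\sigma\in\mc M^h}$ if $i=1$, and zero otherwise.
\item A vector $z$ in one of the last $h$ blocks is sent to $(z_{i\sigma})_\sigma$, its part indexed by the words that begin with $i$.
\end{itemize}

(i) For $j<h$, let $\mc P_j$ be the unit ball of the $1$-norm. Let $\mc P_{h+1}$ be the convex hull of the cube $[-\frac12,\frac12]^{d+1}$ and the points $\pm(v_\sigma,\ell_\sigma)$, $\sigma\in\mc J$. Let $\mc P_h$ be its projection onto the first $d$ coordinates. For $j\ge h+2$, let $\mc P_j$ be the ball of radius $3/4$ in the $\infty$-norm. All these sets are symmetric polyhedral C-sets.

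We claim that every generator maps $\mc P_j$ into $\mc P_{j+1}$ for $j\le2h$, with a suitable input that does not depend on the generator. For $j=h$, choose $u$ with $(\xi^h,u)\in\mc P_{h+1}$, so that $|u|\le1$. For $j=h+1$, we bound $|v_\sigma^\top y/d-\ell_\sigma a/4|$ for $\sigma\in\mc J$. It equals $3/4$ at $\pm(v_\sigma,\ell_\sigma)$. It is at most $1/2+1/4$ at the other labelled codewords, by \eqref{eq:code}, and at most $1/2+1/8$ on the cube. The other values of $j$ are immediate. Finally, $\mc P_{2h+1}$ is mapped into $\frac34\mc P_0=\lambda^{2h+2}\mc P_0$.

Therefore $\mc S=\prod_{j=0}^{2h+1}\lambda^{-j}\mc P_j$ is $\lambda$-contractive, with inputs bounded by $\lambda^{-h}\le2$.

(ii) Let $\Phi_{\rm NN}$ stabilize the system with labels $\ell$. Let $\phi:\R^d\to\R$ be its restriction to states supported on block $h$. The origin is an equilibrium and $B_1\ne0$, so $\phi(0)=0$. Since $\phi$ is continuous and piecewise affine, there are $s_0>0$ and numbers $\alpha_\sigma$ with $\phi(sv_\sigma)=\alpha_\sigma s$ for all $s\in[0,s_0]$ and $\sigma\in\mc J$. We claim that
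\begin{equation}\label{eq:sign}
\ell_\sigma\alpha_\sigma>0\quad\text{for all }\sigma\in\mc J .
\end{equation}

Start from $\xi^0=s\in(0,s_0]$, with all other blocks zero, and let the generators follow the word $\sigma\,1\,1\,\sigma$. An input enters the state only under generator $1$. It is erased at the next step unless generator $1$ is used again. Every letter $1$ inside $\sigma$ is followed by $2$, and $\sigma$ begins and ends with $2$. Consequently, after the first copy of $\sigma$ the state has $\xi^h=sv_\sigma$ and all other blocks zero. The input applied at this moment is $\alpha_\sigma s$, and it is the only input of the round that reaches block $h+2$. The second copy of $\sigma$ selects the coordinate $\sigma$ of that block. The round therefore ends with
\[
\xi^0=(1-\ell_\sigma\alpha_\sigma/4)\,s
\]
and all other blocks zero. Suppose that $\ell_\sigma\alpha_\sigma\le0$, and repeat the round periodically. However small $s$ is, $\xi^0$ either exceeds $s_0$ at some time or is at least $s$ at the end of every round. This contradicts local asymptotic stability and proves \eqref{eq:sign}.

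Now suppose that each of the $2^R$ systems has a stabilizing controller with at most $N$ neurons. Choose $s>0$ below all the corresponding values of $s_0$. By \eqref{eq:sign}, the restrictions $\phi$ realize every sign pattern on the $R$ points $sv_\sigma$. They are all instances of a single architecture with $N$ units, in which each unit receives the $d$ inputs and all earlier units. This architecture has at most $N(N+d)$ parameters, so Lemma~\ref{lem:vc} gives $R\le c_0N^2(N+d)$. Since $d\le49R^{1/3}$, either $N>R^{1/3}$ or $R\le50c_0N^2R^{1/3}$. In both cases $N\ge c_2R^{1/3}$. Hence at least one of the systems satisfies (ii).
\end{proof}

To compare the two bounds, consider all unconstrained systems, of any state dimension, that have $m$ inputs, $M$ generators and a $\lambda$-contractive C-set, not necessarily symmetric. Let $N^\star(m,M,\lambda)$ be the supremum, over these systems, of the least number of neurons in a stabilizing ReLU controller.

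\begin{corollary}\label{cor:tight}
The number $N^\star(m,M,\lambda)$ is finite for all $m$, $M$ and $\lambda\in(0,1)$. Moreover, there is an absolute constant $\lambda_0<1$ such that, for $M\ge2$, $\lambda\in[\lambda_0,1)$ and $\kappa\defeq1/(1-\lambda)$,
\[
c_3\,\kappa\log M\ \le\ \log N^\star(m,M,\lambda)\ \le\ c_4\,\kappa\,(\log\kappa)\,(\log M+m\log\kappa).
\]
\hfill$\square$
\end{corollary}
\begin{proof}
If $\mc S$ is $\lambda$-contractive, then by linearity so is the symmetric set $\mc S-\mc S$. We may thus assume that $\mc S$ is symmetric. The inputs that achieve the contraction satisfy $B_iu\in\lambda\mc S-A_i\mc S$ for all $i$. They can be chosen orthogonal to $\bigcap_i\ker B_i$, and they then lie in some box $\mc U$. Theorem~\ref{th:main}, applied with $\mc X=\R^n$, $r=m$ and $\rho=(1+\lambda)/2$, has $\delta\ge1/(2\kappa)$. This gives finiteness and the upper bound.

For the lower bound, take the largest integer $\tau$ with $(3/4)^{1/(4\tau+4)}\le\lambda$. For $\lambda$ close to one, $\tau\ge\kappa/15$. Apply Theorem~\ref{th:lower}, adding $m-1$ inputs that do not affect the state.
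\end{proof}

\subsection{On the cost of state constraints}
State constraints can be met without counting them in $r$, at the price of a smaller set of initial states. Apply Theorem~\ref{th:main} with the rows of $C$ removed. By \eqref{eq:decay} and \eqref{eq:cons}, every trajectory starting in $(\delta/9)\mc S$ stays in $\mc S\subseteq\mc X$ and uses inputs in $\mc U$. To cover almost all of $\mc S$, however, the number of neurons must in general grow with $r$, even without uncertainty.

\begin{proposition}\label{prop:r}
Let $\nu\ge3$ be an integer, and let $\lambda\in(0,1)$ and $\beta\in(0,1]$ satisfy $\beta\lambda>2/3$. There is a system satisfying Standing Assumption~\ref{sa:S}, with $M=m=1$, $n=2\nu$ and $r=\nu+1$, for which every ReLU controller that maps $\beta\mc S$ into $\mc X$ in one step has at least $\nu-2$ neurons in its first hidden layer.\hfill$\square$
\end{proposition}
\begin{proof}
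Let $x=(y,z)\in\R^\nu\times\R^\nu$, with $y^+=0$ and $z^+=y-u\bsone$. Let $\mc B=[-1,1]^\nu$, $\mc X=\R^\nu\times\mc B$, $\mc U=[-1,1]$, and
\[
\mc S=\lambda\big(\mc B+[-1,1]\bsone\big)\times\mc B .
\]
If $y=\lambda(p+a\bsone)$ with $p\in\mc B$ and $|a|\le1$, the input $u=\lambda a$ gives $x^+=(0,\lambda p)\in\lambda\mc S$. Thus $\mc S$ is $\lambda$-contractive.

Suppose that the first hidden layer has at most $\nu-3$ neurons. Then $\mc K=\{v\mid W^0(v,0)=0\}$ has dimension at least three. An extreme point $v$ of $\mc K\cap\mc B$ has at least three coordinates equal to $\pm1$. After a change of sign, we may assume $v_i=v_j=1$ for some $i\ne j$. Put $\theta=\beta\lambda$. The states $(2\theta e_i,0)$ and $(\theta(2e_i-v),0)$ both lie in $\beta\mc S$ and receive the same input $u$. The constraint on $z_i^+$ for the first state gives $2\theta-u\le1$. The constraint on $z_j^+$ for the second gives $\theta+u\le1$. Hence $\theta\le2/3$, a contradiction.
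\end{proof}

With $\beta=1$, the example shows that keeping a given contractive set invariant can take a number of neurons linear in $n$. The uniform-error certificate of \cite{FG22} is designed to ensure this invariance. Theorem~\ref{th:main} avoids the obstruction because it lets the trajectories leave $\mc S$ temporarily.

\subsection{Limitations of the approach}
The bound \eqref{eq:N} describes how the size scales, and it is far too large for direct use at ordinary margins. Computing the weights requires supporting functionals of $\mc S$, so the result does not remove the offline cost of finding a contractive set. The guarantee on $(1-\delta/8)\mc S$ is proved for symmetric sets only. The lower bound uses uncertainty in the input matrix and a state dimension exponential in $\tau$. Finally, the upper bound is exponential in $m$, through Lemma~\ref{lem:net}, and we do not know whether this is necessary.

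\section{Conclusion}
For a given margin and given numbers of inputs, generators and symmetric constraints, a bounded number of ReLU neurons exponentially stabilizes every polytopic system with a symmetric contractive set, whatever its state dimension. The controller meets the constraints from almost all of that set and uses a bounded number of its supporting hyperplanes. The exponential dependence on the margin cannot be avoided, and for a fixed number of inputs we have determined its exponent up to logarithmic factors. It remains open whether a bound independent of the state dimension can also be polynomial in the number of inputs.

\end{document}
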